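\documentclass{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\co}{\operatorname{co}}
\newcommand{\inter}{\operatorname{int}}

\title{STEPWISE SYNTHESIS WITH AT MOST $n-1$ SWITCHINGS FOR SINGLE INPUT NONLINEAR SYSTEMS OF SPECIAL FORM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $0$-controllability problem is studied for $n$-dimensional systems made of chains $y_i^{(n_i)}=H_i(z,u)$ which share one scalar control. Korobov, Sklyar and Skoryk bring the chains to zero one at a time. For each chain they use two positional controls which hold the preceding chains at zero and make $H_i$ uniformly positive and uniformly negative, together with a condition on a switching surface. We prove that if these controls cause no blow-up (an assumption which cannot be omitted), then the last condition is unnecessary, $n-1$ switchings suffice for every initial point, and no step lasts longer than the time-optimal motion of the corresponding linear chain. The bound $n-1$ persists when the uniform inequalities are replaced by non-strict sign conditions and a growth condition for each closed-loop system separately. It also persists when several chains are treated in one step, with one control for each combination of signs. It cannot be lowered if the closed-loop fields are locally Lipschitz up to the target subspaces. For a compact control set $U$ we also obtain a necessary and sufficient integral test of $0$-controllability, in the case where the convex hull of $H(z,U)$ is comparable with a centred box whose sides are nonincreasing functions of $|z|$.
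\end{abstract}

\section{Introduction}\label{s1}
A scalar input which enters a system nonlinearly can govern several chains of integrators, even if the first approximation is not controllable. This paper deals with such systems,
\begin{equation}\label{sys}
y_i^{(n_i)}=H_i(z,u),\quad i=1,\ldots,m,\qquad u\in U\subset\R,
\end{equation}
where $z=(z^1,\ldots,z^m)\in\R^n$, $z^i=(y_i,\dot y_i,\ldots,y_i^{(n_i-1)})$ and $n=n_1+\ldots+n_m$. The system is called $0$-controllable if every point can be transferred to the origin in finite time.

Korobov, Sklyar and Skoryk \cite{KSS} proposed to annihilate $z^1,\ldots,z^m$ successively. Their main theorem asserts $0$-controllability if, for each $i$, there are positional controls $u_i^\pm(z)$ on the subspace $z^1=0,\ldots,z^{i-1}=0$ such that
\begin{itemize}
\item[(i)] $u_i^\pm$ are Lipschitz on each set $0<\rho_1\le|z|\le\rho_2$;
\item[(ii)] $H_k(z,u_i^\pm(z))=0$ for $k<i$;
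\item[(iii)] $\pm H_i(z,u_i^\pm(z))\ge\varepsilon_i^\pm$ with constants $\varepsilon_i^\pm>0$;
\item[(iv)] a certain surface, defined through Korobov's controllability function $\Theta_i$ \cite{Kor}, is a switching surface, or can be followed by a third control satisfying (ii).
\end{itemize}
Their solutions are those of a differential inclusion, the number of switchings is not estimated, and the duration of the $i$-th step is estimated by $\Theta_i$.

That theorem tacitly assumes that the remaining chains do not blow up while they wait for their turn. For example, the system
\begin{equation}\label{blow}
\dot y_1=\sin 2u,\qquad \dot y_2=\sin u+y_1^2y_2^2
\end{equation}
satisfies (i)--(iv) with $u_1^\pm=\pm\pi/4$, $u_2^\pm=\pm\pi/2$ and the third control $u=0$. On any trajectory from the point $(2,3)$ we have $y_1\ge1$, and so $\dot y_2\ge y_2^2-1$, for $t\le1$. Hence $y_2$ increases to infinity no later than $t=\frac12\ln2$, and the origin is never reached.

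We prove the following strengthening of the theorem of \cite{KSS}.
\begin{itemize}
\item[1.] Under (i)--(iii) and in the absence of blow-up, condition (iv) is not needed. Every point reaches the origin along a classical trajectory consisting of \emph{at most $n$ arcs} of the controls $u_i^\pm$. The $i$-th step lasts no longer than the optimal time for $y_i^{(n_i)}=v$, $-\varepsilon_i^-\le v\le\varepsilon_i^+$, which is at most $\Theta_i$.
\item[2.] For the bound of $n$ arcs the constants $\varepsilon_i^\pm$ are not needed either. It is enough that $\pm H_i(z,u_i^\pm(z))\ge0$ and that each solution generated by $u_i^+$ alone, or by $u_i^-$ alone, either arrives at the subspace $z^i=0$ or satisfies
\begin{equation}\label{grow}
\pm\, y_i(t)/(1+t)^{n_i-1}\to+\infty
\end{equation}
at the right end of its interval of existence. This interval may be finite.
\item[3.] Several chains may be treated in one step if such a control is available for each combination of their signs. The bound is again $n$ arcs. If all chains are treated together, the equalities (ii) disappear. For $m\ge3$ these equalities impose several equations on one scalar unknown.
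\end{itemize}
If the closed-loop fields are locally Lipschitz up to the target subspaces, almost every initial point requires $n$ arcs. For a single chain without blow-up, condition (\ref{grow}) for all solutions is necessary and sufficient for reaching every solution of $y^{(n)}=0$, from every point, by $n$ arcs.

The idea is visible for one equation $y'''=H(z,u)$. Take a polynomial $P\ne0$ of degree at most two. Apply $u^+$ while $P(t)>0$ and $u^-$ while $P(t)<0$, and stop at a time $T$. Up to a positive factor in $P$, the pairs $(T,P)$ with $T\le R$ form a three-dimensional ball. However $H$ depends on $z$, the product $Py'''$ is nonnegative. For large $R$, integration by parts turns this into the statement that the end point, transported back by the free motion, is directed outwards on the boundary of the ball. By Brouwer's theorem the end point is zero for some pair $(T,P)$, and the corresponding control switches at most twice.

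For a linear chain the bound of $n$ arcs is Feldbaum's theorem \cite{Fel}. Cerf and Mariconda \cite{CM} bounded the number of switchings for linear scalar equations with time-dependent constraints. Sussmann's bound \cite{Sus} for analytic affine systems requires a bracket condition and depends on the region and on the time. The parametrization of controls by adjoint vectors is classical \cite{Neu}, and our growth condition is modelled on the divergent-integral test for linear systems due to Conti and to Schmitendorf and Barmish, see \cite{SB}. Fixed point arguments and bang-bang steering have long been used for perturbations of linear systems \cite{Aro,BD}. The results on singular triangular systems in \cite{KP} rest on surjectivity with respect to the control, which fails for a smooth system (\ref{sys}) with $m\ge2$. Liu and Zhang \cite{LZ} reduce global controllability of a non-affine system to that of an affine one, without counting switchings. We know of no earlier bound on the number of switchings for the class (\ref{sys}) which is independent of $H$ and of the initial point.

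Section~\ref{s2} fixes the notation, and Section~\ref{s3} treats one step. The main result (Theorem~\ref{main}) and its sharpness are proved in Section~\ref{s4}, and examples follow in Section~\ref{s5}. In Section~\ref{s6} the conditions are imposed only on the convex hull of $H(z,U)$; there the number of switchings is finite but is not estimated.

\section{Nonlinear systems of special form}\label{s2}
We write (\ref{sys}) as $\dot z=A_0z+B_0H(z,u)$, where $(A_0,B_0)$ is the Brunovsk\'y pair with indices $n_1,\ldots,n_m$. The map $H$ is assumed continuous, and Lipschitz in $z$ on compact subsets of $\R^n\times U$. Conditions under which a system $\dot x=a(x)+B(x)\beta(x,u)$ takes this form are given in \cite[Sections 2 and 7]{KSS}. Whenever that change of variables is a diffeomorphism of $\R^n$ fixing the origin, our results pass to the original system, since times and switchings are preserved.

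Divide the indices $1,\ldots,m$ into consecutive groups $I_1,\ldots,I_q$, one group for each step, and put
$$
L_j=\{z:\ z^i=0\ \mbox{ for } i\in I_1\cup\ldots\cup I_{j-1}\},\qquad \Omega_j=L_j\setminus L_{j+1}.
$$
Thus $L_1=\R^n$ and $L_{q+1}=\{0\}$. The $j$-th step is a motion in $\Omega_j$ which ends on $L_{j+1}$. In \cite{KSS} each group consists of one index.

\section{Controllability to a subspace by finitely many arcs}\label{s3}
In this section one group is fixed. Its chains are numbered $1,\ldots,d$, their joint state is $x\in\R^k$ with $k=n_1+\ldots+n_d$, and $(A,B)$ is their Brunovsk\'y pair.

\subsection{Adjoint polynomials of the linear system}\label{s31}
Let $\mathcal P$ be the space of vector polynomials $P=(P_1,\ldots,P_d)$ with $\deg P_i<n_i$. It is invariant under shifts of the argument. For $p\in\R^k$ put $P_p(t)=B^*e^{-A^*t}p$. The $i$-th component of $P_p$ is $\sum_{s=0}^{n_i-1}p^i_{n_i-s}(-t)^s/s!$, so $p\mapsto P_p$ is an isomorphism of $\R^k$ onto $\mathcal P$. If $\dot x=Ax+Bh(t)$, then
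\begin{equation}\label{id}
\langle p,e^{-At}x(t)\rangle=\langle p,x(0)\rangle+\int_0^t\langle P_p(s),h(s)\rangle\,ds .
\end{equation}

For a convex compact set $K\subset\R^d$ with $0\in\inter K$, put $s_K(\eta)=\max_{v\in K}\langle\eta,v\rangle$. Let $T_K(x)$ be the optimal time from $x$ to $0$ for $\dot x=Ax+Bv$, $v\in K$. Since $(A,B)$ is controllable and $A$ is nilpotent, this time is finite and attained, and $T_K(x)\to0$ as $x\to0$ \cite[Chapter 2]{LM}.

Fix nonzero linear forms $\ell_1,\ldots,\ell_N$ on $\R^d$ which span the dual space. Their kernels are called \emph{walls}. The closures of the components of the complement of the walls are called \emph{chambers}. With $e_i$ the unit vectors of $\R^d$, put
\begin{equation}\label{kappa}
\nu_b=\max\{n_i:\ \ell_b(e_i)\ne0\},\qquad \kappa=\nu_1+\ldots+\nu_N .
\end{equation}
The principal case is that of the $d$ coordinate forms. Then the chambers are the orthants $\{\eta:\sigma_i\eta_i\ge0 \mbox{ for all } i\}$, $\sigma\in\{-1,1\}^d$, and $\kappa=k$.

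\subsection{Controllability to a subspace}
Let $z=(x,w)\in\R^k\times\R^l$ with $l\ge0$, and put $M=\{x=0\}$, $\Omega=\{x\ne0\}$. Suppose that to each chamber $C$ there corresponds a system
\begin{equation}\label{XC}
\dot x=Ax+Bh_C(z),\qquad \dot w=g_C(z),
\end{equation}
where $h_C$ and $g_C$ are locally Lipschitz on $\Omega$. We use two conditions. Each concerns the systems (\ref{XC}) one at a time.

\smallskip
(S) \emph{$\langle\eta,h_C(z)\rangle\ge0$ for all $\eta\in C$ and $z\in\Omega$.}

\smallskip
(E) \emph{For every maximal forward solution $z:[0,t_*)\to\Omega$ of (\ref{XC}), either $t_*<\infty$ and $z(t)$ tends to a point of $M$ as $t\to t_*$, or}
\begin{equation}\label{div}
\int_0^{t_*}\langle P(t),h_C(z(t))\rangle\,dt=\infty
\end{equation}
\emph{for every nonzero $P\in\mathcal P$ such that $P(t)\in C$ on $[0,t_*)$.}
\smallskip

\begin{lemma}\label{orth}
Let the chambers be the orthants. Then (S) means that $\sigma_ih_{C,i}\ge0$ for all $i$, where $\sigma$ is the sign vector of $C$. Under (S), the relations (\ref{div}) hold for every solution on which
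\begin{equation}\label{grow2}
\sigma_iy_i(t)/(1+t)^{n_i-1}\to+\infty\quad\mbox{as } t\to t_*,\qquad i=1,\ldots,d .
\end{equation}
\end{lemma}

\begin{proof}
The first statement is clear, and the integrand in (\ref{div}) equals $\sum_i|P_i|\,|h_{C,i}|$. Take $i$ with $P_i\not\equiv0$. If $t_*=\infty$, then $\int_0^\infty|h_{C,i}|\,dt=\infty$, since otherwise $y_i=O(t^{n_i-1})$. Moreover $|P_i(t)|\ge c>0$ for large $t$. If $t_*<\infty$, then $y_i$ is unbounded, so Taylor's formula gives $\int_0^{t_*}(t_*-t)^{n_i-1}|h_{C,i}|\,dt=\infty$. Moreover $|P_i(t)|\ge c(t_*-t)^{n_i-1}$ near $t_*$, with $c>0$. In both cases (\ref{div}) follows.
\end{proof}

A \emph{trajectory with the word} $C_1,\ldots,C_r$ and the times $0=t_0\le t_1\le\ldots\le t_r=T$ is a continuous curve $z(t)$, $0\le t\le T$, which lies in $\Omega$ for $t<T$ and satisfies (\ref{XC}) with $C=C_a$ on each interval $(t_{a-1},t_a)$. Its $r$ pieces are its \emph{arcs}; they may have zero duration. On the $a$-th arc we write $h(t)=h_{C_a}(z(t))$.

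The trajectory is \emph{guided} by a unit vector $p\in\R^k$ if $P_p(t)\in C_a$ on $(t_{a-1},t_a)$ for every $a$. In that case (S) and (\ref{id}) show that $\langle p,e^{-At}x(t)\rangle$ is nondecreasing, and (\ref{id}) holds up to $t=T$ by monotone convergence. The trajectory is \emph{short} if it is guided by some $p$ with $\langle p,e^{-AT}x(T)\rangle\le0$. Every initial piece of a short trajectory is short, and so is every guided trajectory which ends on $M$. For a short trajectory,
\begin{equation}\label{short}
\int_0^T\langle P_p(t),h(t)\rangle\,dt\le-\langle p,x(0)\rangle\le|x(0)| .
\end{equation}

\begin{lemma}\label{comp}
Assume (S) and (E). Let $z_\mu(\cdot)$, $\mu=1,2,\ldots,$ be short trajectories with a common word $C_1,\ldots,C_r$ and durations $T_\mu$, and let $z_\mu(0)\to z_0=(x_0,w_0)\in\Omega$. Then at least one of the following holds:

{\rm(a)} some guided trajectory with this word leads from $z_0$ to $M$;

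{\rm(b)} a subsequence of $(T_\mu,z_\mu(T_\mu))$ converges to a point of $[0,\infty)\times\Omega$.
\end{lemma}

\begin{proof}
Pass to a subsequence along which the guiding vectors converge to a unit vector $p$ and, for each $a$, the durations of the $a$-th arcs converge to some $\tau_a\in[0,\infty]$. We construct a limit trajectory arc by arc. Suppose that its first $a-1$ arcs are constructed, have the finite durations $\tau_1,\ldots,\tau_{a-1}$, and are guided by $p$. Suppose also that they end at a point $\zeta\in\Omega$ which is the limit of the initial points of the $a$-th arcs of $z_\mu$. For $a=1$ this holds with $\zeta=z_0$.

Put $P(t)=P_p(\tau_1+\ldots+\tau_{a-1}+t)$. This is a nonzero element of $\mathcal P$, and $P(t)\in C_a$ for $0\le t<\tau_a$ because $C_a$ is closed. Let $\xi:[0,t_*)\to\Omega$ be the maximal solution of (\ref{XC}) with $C=C_a$ and $\xi(0)=\zeta$.

If $\tau_a<t_*$, the end points of the $a$-th arcs converge to $\xi(\tau_a)\in\Omega$ by continuous dependence. We append $\xi|_{[0,\tau_a]}$ and continue. If this happens for all $a\le r$, we obtain (b).

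If $\tau_a\ge t_*$, then for each $s<t_*$ the $a$-th arcs, with time counted from their beginning, converge to $\xi$ uniformly on $[0,s]$. The integrand in (\ref{short}) is nonnegative, so in the limit
$$
\int_0^s\langle P(t),h_{C_a}(\xi(t))\rangle\,dt\le|x_0|\qquad\mbox{for all } s<t_* .
$$
By (E), $t_*$ is finite and $\xi$ tends to a point of $M$. Appending $\xi$ and giving zero duration to the remaining arcs, we obtain (a).
\end{proof}

\begin{theorem}\label{step}
Assume (S) and (E). Then every point $z_0\in\Omega$ is joined to $M$ by a guided trajectory with at most $\kappa$ arcs.
\end{theorem}

\begin{proof}
Suppose that this fails for $z_0=(x_0,w_0)$.

\emph{1. An a priori bound.} Consider all short trajectories from $z_0$ with $\kappa$ arcs. The trajectory of zero duration is among them, with $p=-x_0/|x_0|$. There are finitely many words, and case (a) of Lemma~\ref{comp} is excluded. Hence the pairs $(T,z(T))$ form a relatively compact subset of $[0,\infty)\times\Omega$. Since initial pieces are again short, there are $R>0$ and a compact set $Q\subset\Omega$ such that
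\begin{equation}\label{apr}
\mbox{every short trajectory from $z_0$ with $\kappa$ arcs lies in $Q$ and has } T<R .
\end{equation}
Take a Lipschitz function $\chi\ge0$ with compact support in $\Omega$ which equals $1$ in a neighbourhood of $Q$. The systems
\begin{equation}\label{cut}
\dot x=Ax+\chi(z)Bh_C(z),\qquad\dot w=\chi(z)g_C(z)
\end{equation}
are globally Lipschitz on $\R^{k+l}$ and satisfy (S).

\emph{2. A continuous family of switching laws.} The curve $P_p$ may lie in a wall, so we perturb it. Choose $\theta\in\R^d$ such that
$$
c_b=\sum_{i:\,n_i=\nu_b}\ell_b(e_i)\theta_i\ne0,\qquad b=1,\ldots,N .
$$
This is possible because each $c_b$ is a nonzero linear function of $\theta$. For $|p|=1$ and $\delta>0$ put
$$
P_{p,\delta}(t)=P_p(t)+\delta\,(\theta_1t^{n_1},\ldots,\theta_dt^{n_d}).
$$
The polynomial $\ell_b(P_{p,\delta})$ has degree exactly $\nu_b$ and leading coefficient $\delta c_b$.

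We claim that for small $\delta$ and all unit $p$ these $N$ polynomials have at most $\kappa-1$ roots in $[0,R]$ altogether. Otherwise each of them has all its $\nu_b$ roots in $[0,R]$, and is bounded there by $\delta|c_b|R^{\nu_b}$. Then
$$
\max_b\max_{[0,R]}|\ell_b(P_p)|\le c\,\delta
$$
with $c$ independent of $p$ and $\delta$. The left side is a norm of $p$, because the forms span the dual space. So the inequality is impossible for small $\delta$, which proves the claim.

Fix such a $\delta$. The roots divide $[0,R]$ into at most $\kappa$ intervals, inside each of which $P_{p,\delta}(t)$ stays in the interior of one chamber $C(t)$. Let $z_{p,\delta}=(x_{p,\delta},w_{p,\delta})$ be the solution of (\ref{cut}) with $C=C(t)$ and the initial point $z_0$. If $p'\to p$, then at each $t$ other than a root the chambers for $p'$ and for $p$ eventually coincide. So the two switching laws differ on a set whose measure tends to zero, and Gronwall's inequality gives $z_{p',\delta}\to z_{p,\delta}$ uniformly on $[0,R]$.

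\emph{3. The fixed point.} The formula
$$
F(Tp)=e^{-AT}x_{p,\delta}(T),\qquad0\le T\le R,\quad|p|=1,
$$
defines a continuous map of the closed ball of radius $R$ in $\R^k$ into $\R^k$, with $F(0)=x_0$. If $F$ has no zero, then by Brouwer's theorem the map $-RF/|F|$ has a fixed point $Rp$, and $\langle p,F(Rp)\rangle<0$. Thus in either case there are $T=T_\delta$ and $p=p_\delta$ for which $x=x_{p,\delta}$ satisfies
\begin{equation}\label{alt}
\langle p,e^{-AT}x(T)\rangle\le0,\qquad\mbox{and either}\quad x(T)=0\quad\mbox{or}\quad T=R .
\end{equation}

\emph{4. Passage to the limit.} Add arcs of zero duration so that each of these solutions on $[0,T_\delta]$ has $\kappa$ arcs. Let $\delta\to0$ along a sequence for which the word is fixed, and $p_\delta$ and all the times converge. The flows of (\ref{cut}) are continuous and the chambers are closed. We therefore obtain a concatenation $z(t)$, $0\le t\le T$, of $\kappa$ arcs of (\ref{cut}) which starts at $z_0$, is guided by $p=\lim p_\delta$, and satisfies (\ref{alt}). By monotonicity, $\langle p,e^{-At}x(t)\rangle\le0$ for all $t\le T$.

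Let $t'\le T$ be the largest time with $z([0,t'])\subset Q$. If $t'<T$, then $\chi=1$ on a slightly longer initial piece. That piece is a short trajectory of (\ref{XC}), so it lies in $Q$ by (\ref{apr}), against the choice of $t'$. Hence $t'=T$, and the whole curve is a short trajectory of (\ref{XC}) lying in $Q$. Then $x(T)\ne0$ and $T<R$, which contradicts (\ref{alt}).
\end{proof}

\begin{corollary}\label{time}
Let $K\subset\R^d$ be convex and compact, $0\in\inter K$, and let
\begin{equation}\label{marg}
\langle\eta,h_C(z)\rangle\ge s_K(\eta)\qquad\mbox{for all } C,\ \eta\in C,\ z\in\Omega .
\end{equation}
Suppose that every maximal solution of (\ref{XC}) in $\Omega$ with $t_*<\infty$ tends to a point of $M$. Then (S) and (E) hold. Moreover, under (\ref{marg}) alone, every guided trajectory from $(x_0,w_0)$ to $M$ has duration $T\le T_K(x_0)$.
\end{corollary}

\begin{proof}
We have $s_K(\eta)\ge\varepsilon|\eta|$ for some $\varepsilon>0$. This gives (S), and it gives (\ref{div}) when $t_*=\infty$. Let $v(t)\in K$ steer the linear system from $x_0$ to $0$ in the time $T_0=T_K(x_0)$. By (\ref{marg}), (\ref{short}) and (\ref{id}),
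$$
\int_0^Ts_K(P_p)\,dt\le-\langle p,x_0\rangle=\int_0^{T_0}\langle P_p,v\rangle\,dt\le\int_0^{T_0}s_K(P_p)\,dt .
$$
Since $s_K(P_p(t))>0$ for all but finitely many $t$, we get $T\le T_0$.
\end{proof}

\section{Main result}\label{s4}
We return to the system (\ref{sys}) and the groups $I_1,\ldots,I_q$. For each group choose chambers as in Subsection~\ref{s31}, and let $\kappa_j$ be the corresponding number (\ref{kappa}).

\subsection{Sufficient conditions}

\begin{theorem}\label{main}
Suppose that for each $j$ and each chamber $C$ of the $j$-th group there is a continuous positional control $u_{j,C}:\Omega_j\to U$ such that

{\rm(a)} $H(z,u_{j,C}(z))$ is locally Lipschitz on $\Omega_j$;

{\rm(b)} $H_i(z,u_{j,C}(z))=0$ on $\Omega_j$ for $i\in I_1\cup\ldots\cup I_{j-1}$;

{\rm(c)} the closed-loop systems on $\Omega_j$ satisfy (S) and (E), with $x=(z^i)_{i\in I_j}$, $h_C(z)=(H_i(z,u_{j,C}(z)))_{i\in I_j}$ and $M=L_{j+1}$.

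\noindent Then the following statements hold.

{\rm1.} Every point of $\R^n$ is transferred to the origin in finite time by a concatenation of at most $\kappa_1+\ldots+\kappa_q$ arcs of these controls.

{\rm2.} If the chambers are the orthants, this number equals $n$, so there are at most $n-1$ switchings. In this case (c) holds provided that $\sigma_iH_i(z,u_{j,C}(z))\ge0$ for $i\in I_j$, and that every maximal closed-loop solution in $\Omega_j$ either tends to a point of $L_{j+1}$ in finite time or satisfies (\ref{grow2}) for all $i\in I_j$.

{\rm3.} If (\ref{marg}) holds for the $j$-th group with a set $K$, then the $j$-th step lasts at most $T_K(x)$, where $x$ is the state of this group at the beginning of the step.
\end{theorem}

\begin{proof}
By (b) the closed-loop fields are tangent to $L_j$. Let $w$ collect the states of the groups $I_{j+1},\ldots,I_q$. In the coordinates $(x,w)$ on $L_j$ these fields have the form (\ref{XC}), and their solutions are solutions of (\ref{sys}).

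Suppose that the first $j-1$ steps have brought the initial point to $L_j$. If it lies in $L_{j+1}$, the $j$-th step is omitted. Otherwise Theorem~\ref{step} brings it to $L_{j+1}$ along a guided trajectory with at most $\kappa_j$ arcs. After $q$ steps the point is in $L_{q+1}=\{0\}$, which proves statement 1. For orthants $\kappa_j=\sum_{i\in I_j}n_i$, so statement 2 follows from Lemma~\ref{orth}. Statement 3 follows from Corollary~\ref{time}.
\end{proof}

The setting of \cite{KSS} is the following special case.

\begin{corollary}\label{kss}
Let $H$ be continuously differentiable, and let the controls $u_i^\pm$ satisfy conditions (i)--(iii) of Section~\ref{s1}. Suppose that no solution generated by one of these controls in $\Omega_i$ becomes unbounded in finite time. Then every point is transferred to the origin by at most $n$ arcs of the controls $u_i^\pm$. The $i$-th step lasts at most $T_{K_i}(z^i)\le\Theta_i(z^i)$, where $K_i=[-\varepsilon_i^-,\varepsilon_i^+]$ and $z^i$ is taken at the beginning of the step.
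\end{corollary}

\begin{proof}
Take groups of one index. The chambers are the two half-lines, and (iii) is (\ref{marg}) with $K=K_i$. Consider a maximal solution in $\Omega_i$ with $t_*<\infty$; it is bounded. If it has a limit point $\zeta\ne0$ as $t\to t_*$, then it tends to $\zeta$, because the field is bounded near $\zeta$, and $\zeta\in L_{i+1}$ by maximality. Otherwise it tends to $0\in L_{i+1}$. Thus Corollary~\ref{time} and Theorem~\ref{main} apply.

Finally, $\Theta_i$ is the time of motion of the linear chain under a control with $|v|\le\min\{\varepsilon_i^-,\varepsilon_i^+\}$ \cite[Section 3.1]{KSS}. Hence $T_{K_i}\le\Theta_i$.
\end{proof}

Brouwer's theorem gives no formula for the switching times. Nevertheless, for groups of one index the switchings can be determined by the current state, at the cost of one more arc in each step. We follow the classical backward construction of switching manifolds, see \cite{LeM}.

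\begin{corollary}\label{feed}
Let the assumptions of Theorem~\ref{main} hold with groups of one index and controls $u_i^\pm$. Then there is a time-independent positional control $u(z)$, equal to $u_i^+(z)$ or $u_i^-(z)$ at each point of $\Omega_i$, such that from every point the closed-loop system has a solution which reaches the origin by at most $n+m$ arcs.
\end{corollary}

\begin{proof}
Let $\sigma_s$ be the sign of $(-1)^s$, and put $G_{i,0}=L_{i+1}$. For $s\ge1$ let $G_{i,s}$ consist of $L_{i+1}$ and of the points of $\Omega_i$ joined to $L_{i+1}$ by a trajectory with the word $\sigma_s,\ldots,\sigma_1$. These sets increase with $s$. Every alternating word of length at most $n_i$ is a part of the word $\sigma_{n_i+1},\ldots,\sigma_1$. Hence $G_{i,n_i+1}=L_i$ by Theorem~\ref{step}.

For $s\le n_i$ the set $G_{i,s}$ is closed. Indeed, the polynomial $(-1)^s\prod_{a=1}^{s-1}(t_a-t)$ has degree less than $n_i$, so every trajectory in the definition of $G_{i,s}$ is guided, and hence short. If the initial points of such trajectories tend to $z_0\in\Omega_i$, then case (b) of Lemma~\ref{comp} is impossible, and case (a) gives $z_0\in G_{i,s}$.

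Put $u(z)=u_i^{\sigma_s}(z)$ on $G_{i,s}\setminus G_{i,s-1}$, $1\le s\le n_i+1$. These $n+m$ sets partition $\R^n\setminus\{0\}$. The solution generated by $u_i^{\sigma_s}$ from a point of $G_{i,s}\setminus G_{i,s-1}$ meets the closed set $G_{i,s-1}$. It does so for the first time at a positive moment, and until then it stays in $G_{i,s}\setminus G_{i,s-1}$. Joining such arcs gives the required solution.
\end{proof}

No assertion is made here about Filippov solutions of the closed-loop system.

\subsection{Sharpness}
The estimate of time is attained for $m=1$, $H=u$, $U=[-\varepsilon^-,\varepsilon^+]$. The number $n$ of arcs is attained by every sufficiently regular system of the class.

\begin{proposition}\label{lower}
In Theorem~\ref{main}, suppose that each function $H(z,u_{j,C}(z))$ has a locally Lipschitz extension to $L_j$. Then the points which can be transferred to the origin by fewer than $n$ arcs of the controls $u_{j,C}$ form a set of Lebesgue measure zero.
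\end{proposition}

\begin{proof}
Along a trajectory the index $j$ does not decrease. Fix a sequence of $r<n$ controls with this property, and let $\Phi^1,\ldots,\Phi^r$ be the local flows of the extended fields. A point transferred by this sequence equals $\Phi^1_{-\tau_1}\circ\ldots\circ\Phi^r_{-\tau_r}(0)$ for some $\tau_1,\ldots,\tau_r$. This expression is a locally Lipschitz map of an open subset of $\R^r$ into $\R^n$, so its image has measure zero. There are finitely many such sequences.
\end{proof}

For one chain without blow-up, the growth condition is exact for the problem of reaching an arbitrary free motion.

\begin{theorem}\label{iff}
Let $m=1$. Let $h^\pm(z)=H(z,u^\pm(z))$ be locally Lipschitz on $\R^n$ with $\pm h^\pm\ge0$, and let all solutions of $y^{(n)}=h^\pm(z)$ exist for all $t\ge0$. Then the following are equivalent:

{\rm(a)} $\pm y(t)/(1+t)^{n-1}\to+\infty$ as $t\to\infty$ on every solution of $y^{(n)}=h^\pm(z)$;

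{\rm(b)} for every initial point and every polynomial $Y$ of degree less than $n$, some concatenation of at most $n$ arcs of $u^\pm$ gives $y^{(s)}(T)=Y^{(s)}(T)$, $s=0,\ldots,n-1$, at its final time $T$.
\end{theorem}

\begin{proof}
Since $y^{(n-1)}$ is monotone on each solution, (a) means that $\int_0^\infty|h^\pm(z(t))|\,dt=\infty$ on every solution. Put $e=y-Y$.

If (a) holds, take $x=(e,\ldots,e^{(n-1)})$ and $w=t$. The resulting systems have the form (\ref{XC}), and they satisfy (S) and (E) by Lemma~\ref{orth}. Theorem~\ref{step} gives (b).

Suppose that (a) fails. By the symmetry $y\mapsto-y$ we may assume that $J=\int_0^\infty h^+(z(t))\,dt<\infty$ on the solution generated by $u^+$ from some point $z_0$. Choose $Y$ so that $e^{(s)}(0)<0$ for $s<n-1$ and $e^{(n-1)}(0)<-J$. As long as $u^+$ is applied, all of $e,\ldots,e^{(n-1)}$ remain negative. So a concatenation as in (b) must use $u^-$.

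Move the origin of time to the first moment at which it does. The rest of the concatenation consists of $r\le n$ arcs of alternating signs, beginning with the minus sign, with switching times $0<t_1<\ldots<t_{r-1}$. For $P(t)=\prod_{a=1}^{r-1}(t_a-t)$ we have $Pe^{(n)}\le0$, $P(0)>0$ and $(-1)^sP^{(s)}(0)\ge0$ for all $s$. Since $\deg P<n$, integration by parts gives
$$
0\ge\int_0^TPe^{(n)}\,dt=-\sum_{s=0}^{n-1}(-1)^sP^{(s)}(0)\,e^{(n-1-s)}(0)>0 .
$$
This contradiction shows that (b) fails.
\end{proof}

\section{Examples}\label{s5}
The first example uses the grouping of chains, and the second uses the growth condition.

\subsection{}
Consider the system
$$
y_i^{(n_i)}=\cos(4^iu)+g_i(z,u),\quad i=1,\ldots,m,\qquad0\le u\le\pi/3,
$$
where the $g_i$ are continuously differentiable and $|g_i|\le c<1/2$. For a sign vector $\sigma$ put $\epsilon_i=(1-\sigma_i)/2$ and $u_\sigma=\pi\sum_{i=1}^m\epsilon_i4^{-i}$. Modulo $2\pi$, the number $4^iu_\sigma-\pi\epsilon_i$ lies in $[0,\pi/3)$. Hence $\sigma_iH_i(z,u_\sigma)\ge1/2-c$ for all $i$ and $z$. There is no blow-up because $H$ is bounded.

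We apply Corollary~\ref{time} and Theorem~\ref{main} with one group. Every point is transferred to the origin by a piecewise constant control with at most $n-1$ switchings. The time does not exceed the optimal time for $y_i^{(n_i)}=v_i$, $|v_i|\le1/2-c$, with $m$ independent inputs.

If $g=0$, then $H_i=0$ implies $H_{i'}=1$ for all $i'>i$, so no two components of $H$ vanish together. For $m\ge3$ condition (ii) of Section~\ref{s1} therefore fails for every ordering of the chains.

\subsection{}
Consider the relay system
$$
y^{(n)}=u\,(1+y^2)^\gamma,\qquad u\in\{-1,1\},\quad n\ge2,\quad\gamma\ge-\frac1{2(n-1)} .
$$
For $\gamma<0$ condition (iii) fails, and for large $\gamma$ there are solutions which blow up. We verify (\ref{grow}) for $u=1$; the other sign is symmetric.

If a solution blows up, then $y$ is unbounded, since otherwise $y^{(n)}$ would be bounded. By Taylor's formula $y$ is the sum of a polynomial and a nondecreasing function, so $y\to+\infty$. If a solution exists for all $t\ge0$ and (\ref{grow}) fails, then $\int_0^\infty y^{(n)}dt<\infty$ and $y=O(t^{n-1})$. The equation then gives $y^{(n)}\ge c/(1+t)$ with $c>0$, a contradiction.

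Thus every point is transferred to the origin with at most $n-1$ switchings. For $\gamma<-1/(2(n-1))$ the system is not $0$-controllable, by the necessity argument in Theorem~\ref{box} below.

\section{Systems with conditions on the convex hull}\label{s6}
In this section $U$ is compact. Together with (\ref{sys}) we consider the inclusion
\begin{equation}\label{incl}
\dot z\in A_0z+B_0\co H(z,U).
\end{equation}
We use the Filippov--Wa\.zewski relaxation theorem \cite[Chapter 2, Section 4]{AC} in its usual form for control systems: under the assumptions of Section~\ref{s2}, every solution of (\ref{incl}) on a compact interval is a uniform limit of trajectories of (\ref{sys}) with the same initial point and piecewise constant controls. Combining it with local controllability is a standard device. Here the local controllability comes from Section~\ref{s3}.

\subsection{Controllability by piecewise constant controls}

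\begin{lemma}\label{relax}
Let $0\in\inter\co H(0,U)$. If a solution of (\ref{incl}) leads from $z_0$ to the origin, then so does a trajectory of (\ref{sys}) with a piecewise constant control having finitely many switchings.
\end{lemma}

\begin{proof}
By the relaxation theorem it suffices to transfer all points near the origin to the origin by such controls. Choose $u_1,\ldots,u_r\in U$ and $\varepsilon>0$ so that the vectors $v_a=H(0,u_a)$ are distinct and $\max_a\langle\eta,v_a\rangle\ge2\varepsilon|\eta|$ for all $\eta$. The forms $\langle\,\cdot\,,v_a-v_{a'}\rangle$, $a<a'$, span the dual space. On each of their chambers $C$ the maximum is attained at a fixed index $a(C)$.

Take a closed ball $D$ about the origin on which $|H(z,u_a)-v_a|\le\varepsilon$ for all $a$, and let $\pi_D$ be the nearest point projection onto $D$. The functions $h_C(z)=H(\pi_D(z),u_{a(C)})$ are bounded and Lipschitz. They satisfy (\ref{marg}) with $K$ the ball of radius $\varepsilon$. By Theorem~\ref{step} and Corollary~\ref{time}, finitely many arcs of the corresponding systems transfer a point $z$ to the origin in a time at most $T_K(z)$. This time tends to zero as $z\to0$. Hence for small $z$ the trajectory stays in $D$, where it is a trajectory of (\ref{sys}).
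\end{proof}

\begin{theorem}\label{hull}
Let $U$ be compact and $0\in\inter\co H(0,U)$. Suppose that conditions (a)--(c) of Theorem~\ref{main} hold with $H(z,u_{j,C}(z))$ replaced by some maps $f_{j,C}(z)\in\co H(z,U)$, $z\in\Omega_j$. Then (\ref{sys}) is $0$-controllable by piecewise constant controls with finitely many switchings.
\end{theorem}

\begin{proof}
The proof of Theorem~\ref{main} joins any point to the origin by finitely many arcs of the fields $A_0z+B_0f_{j,C}(z)$. The velocity is bounded because $U$ is compact, so this curve is a solution of (\ref{incl}). It remains to apply Lemma~\ref{relax}.
\end{proof}

The next theorem determines how fast the available accelerations may decay at infinity.

\begin{theorem}\label{box}
Let $U$ be compact, let $\rho_i:[0,\infty)\to(0,\infty)$ be nonincreasing, and put $\Pi(z)=\prod_{i=1}^m[-\rho_i(|z|),\rho_i(|z|)]$. Suppose that for some $c\ge1$
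$$
\Pi(z)\subset\co H(z,U)\subset c\,\Pi(z),\qquad z\in\R^n .
$$
Then (\ref{sys}) is $0$-controllable if and only if
\begin{equation}\label{test}
\int_1^\infty\rho_i(t^{n_i-1})\,dt=\infty,\qquad i=1,\ldots,m .
\end{equation}
In that case piecewise constant controls suffice.
\end{theorem}

\begin{proof}
Assume (\ref{test}). Renumber the chains so that $n_1\ge\ldots\ge n_m$, and take groups of one index. The function $\tilde\rho_i(r)=\int_r^{r+1}\rho_i(s)\,ds$ is Lipschitz and lies between $\rho_i(r+1)$ and $\rho_i(r)$. Put $f_i^\pm(z)=\pm\tilde\rho_i(|z|)e_i\in\Pi(z)$. The corresponding fields are globally Lipschitz, and conditions (a), (b) and (S) hold.

For (E) it suffices to show that $\int_0^\infty\tilde\rho_i(|z(t)|)\,dt=\infty$ on every solution in $L_i$. If this integral is finite, then $y_i^{(n_i-1)}$ is bounded. The later chains move freely and are not longer than the $i$-th one. If $n_i=1$, it follows that $z(t)$ is bounded, and then the integral diverges. If $n_i\ge2$, it follows that $|z(t)|+1\le(c_1t)^{n_i-1}$ for $t\ge1$ and some $c_1$, and then the integral diverges by (\ref{test}). Both cases are contradictory, so Theorem~\ref{hull} applies.

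Conversely, let the $i$-th integral in (\ref{test}) converge. Then $\nu=n_i-1\ge1$. Choose $\tau\ge1$ with $c\int_\tau^\infty\rho_i(s^\nu)\,ds<\nu!$. Take an initial point at which $y_i$ and its first $\nu$ derivatives agree with those of $2(t+\tau)^\nu$ at $t=0$. For any control, as long as $y_i^{(\nu)}\ge\nu!$, we have $|z(t)|\ge y_i(t)\ge(t+\tau)^\nu$, and therefore
$$
y_i^{(\nu)}(t)\ge2\,\nu!-c\int_\tau^\infty\rho_i(s^\nu)\,ds>\nu! .
$$
So the inequality $y_i^{(\nu)}>\nu!$ is never violated, and the origin is not reached.
\end{proof}

For instance, if $\rho_i(r)=(1+r)^{-\gamma_i}$ with $\gamma_i\ge0$, the test reads $\gamma_i(n_i-1)\le1$ for all $i$.

\subsection{Stoppage of a two-link pendulum}
The pendulum of \cite[Section 6]{KSS} has the form
$$
\ddot\varphi=f_1(z)+\alpha u^3,\qquad\ddot\psi=f_2(z)+u,\qquad u\in\R,
$$
where $f=(f_1,f_2)$ is smooth and $f(0)=0$. There the parameter is restricted to $0<\alpha\le(4/27)l_1^2/g^2$, so that the equation in (ii) has roots of both signs. For stoppage by piecewise constant controls, any $\alpha\ne0$ is sufficient.

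Indeed, the convex hull of the points $(\alpha u^3,u)$ with $u=\pm R,\pm R/2$ contains $(\pm\alpha R^3/4,0)$ and $(0,\pm R/3)$. So it contains any given bounded set when $R$ is large. Join the initial state to the origin by a trajectory $z(t)$ of the system $(\ddot\varphi,\ddot\psi)=v(t)$ with bounded $v$. The vector $v(t)-f(z(t))$ is bounded. Hence $z(t)$ is a solution of (\ref{incl}) with $U=[-R,R]$ for some $R$ depending on the initial state, and Lemma~\ref{relax} applies.

\end{document}
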